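# The Price of State-Only Feedback in Stabilized Linear Dynamical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents act on one linear system with adversarial disturbances, and each has a private sequence of convex costs. Barakat, Lazarsfeld, Piliouras and Varvitsiotis showed that all agents can attain $\widetilde O(\sqrt T)$ regret against disturbance-action policies if each is told the aggregate input of the others. We determine the minimax regret of self-play when agents see only the state and their own costs, so that disturbances are confounded with the other agents' inputs. With private randomness and an oblivious adversary, the rate is still $\widetilde\Theta(\sqrt T)$, and the state stays bounded. If the agents are deterministic or the adversary is adaptive, the rate is $\widetilde\Theta(T^{2/3})$, already for two agents in dimension three. Randomization, which a single controller does not need, therefore improves the exponent as soon as two controllers share a plant.

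The square-root bound rests on a new result about learning in games. In any time-varying convex game fixed in advance, players who update in turn can all have $\widetilde O(\sqrt T)$ regret while changing their actions only $\widetilde O(\sqrt T)$ times.

## 1 Introduction

Online nonstochastic control relies on the fact that a controller who knows the dynamics can compute the past disturbances. It can then learn a disturbance-action controller (DAC) by online convex optimization, with regret $\widetilde O(\sqrt T)$ [1]. This computation fails when $N$ agents share the system

$$x_{t+1}=Ax_t+\sum_{i=1}^N B_iu_t^i+w_t. \tag{LDS}$$

From the state, agent $i$ can recover only $w_t+\sum_{j\ne i}B_ju_t^j$. The second term depends on costs that agent $i$ never sees.

Barakat, Lazarsfeld, Piliouras and Varvitsiotis [4] introduced this game and studied two feedback models. Under *aggregate-input feedback*, agent $i$ is told $\sum_{j\ne i}B_ju_t^j$, and all agents obtain $\widetilde O(\sqrt T)$ regret against DAC policies. Under *state-only feedback*, they bound one agent's regret against linear controllers, assuming that the other agents' inputs stay bounded. As they point out, individual stability does not imply that assumption. Their state-only bound therefore gives no guarantee when every agent is learning. This leaves the following question.

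> *If learning agents observe only the shared state and their own costs, can they all compete with the best disturbance-action policy while keeping the system stable, and at what rate?*

**Contributions.** We answer this question up to logarithmic factors in the horizon. The table gives the minimax regret for an open-loop stable plant. Remark 1 explains how stabilizing baselines are treated.

| Feedback | Randomized agents and oblivious adversary | Deterministic agents or adaptive adversary |
|---|---|---|
| Aggregate-input [4] | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| State-only (this paper) | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(T^{2/3})$ |

- **Optimal regret from the state alone.** A randomized protocol keeps the state bounded and gives every agent $\widetilde O(\sqrt T)$ regret (Theorem 1). It needs no communication channel, no shared randomness, and no relation between the agents' costs.

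- **A tight $T^{2/3}$ rate for worst-case guarantees.** A deterministic protocol attains $\widetilde O(T^{2/3})$ on every sequence (Theorem 2). No deterministic protocol has a better exponent, and private randomness does not help against an adaptive adversary (Theorem 3). In particular, no deterministic variant of gradient-based control recovers the aggregate-input rate.

- **Self-play with few switches.** We give uncoupled dynamics with square-root regret and square-root many switches in general-sum, time-varying convex games (Theorem 4).

**Related Work.**

**Multi-agent online control.** Ghai et al. [13] compete with the best joint policy for a common cost, with every agent observing all inputs. Chang and Shahrampour [7] use a communication network. Chu, Gao and Zhang [9] prove convergence to equilibrium under state-only feedback, for fixed quadratic costs and i.i.d. noise, when best responses are contractive. Signaling through a plant goes back to Witsenhausen [21], and our use of it resembles communication by collisions in multiplayer bandits [5].

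**Learning with few switches.** A single learner facing oblivious losses can keep both regret and switches at $\widetilde O(\sqrt T)$ [2, 11, 15, 20]. We use the random-walk perturbation of Devroye, Lugosi and Neu [11]. These analyses do not cover self-play, where opponents react to a player's past random choices. Against adaptive losses, Chen et al. [8] show that $S$ switches force regret $\Omega(T/\sqrt S)$. Our lower bound borrows their quadratic potential. It does not follow from their theorem, because our agents may change policies in every round. We also use the symmetrization idea from arbitrarily varying channels [10].

**Volume arguments.** Conservation of volume is known for regularized learning in continuous time [12, 18] and for alternating gradient updates [3]. We use it to count switches. Our reduction from convex sets to small menus draws on focus regions in bandit convex optimization [6, 14] and on the wealth viewpoint of coin betting [19].

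## 2 Problem Formulation: Self-Play under State-Only Feedback

### 2.1 Online setting and feedback model

In round $t$, every agent observes $x_t\in\mathbb R^d$. Agent $i$ chooses $u_t^i\in\mathbb R^{d_i}$, pays $c_t^i(x_t,u_t^i)$, and then observes the function $c_t^i$. Costs are charged in rounds $1,\dots,T$.

A *protocol* specifies, for each agent, the distribution of $u_t^i$ given its own history $(x_{0:t},u^i_{0:t-1},c^i_{1:t-1})$. Agents draw their inputs independently given their histories. Agent $i$ knows its index, $A$, $B_i$, its baseline controller $K_i$, the horizon, the dimensions, $N$, and the constants below. It does not know $B_j$ or $K_j$ for $j\neq i$.

An *oblivious* adversary fixes all disturbances and costs in advance. An *adaptive* adversary chooses those of round $t$ after seeing all inputs up to and including round $t$. A bound that holds on every sequence, as in [1, 4], holds against both.

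### 2.2 Regret framework

Write $u_t^i=-K_ix_t+v_t^i$ and $\bar A=A-\sum_iB_iK_i$, so that

$$x_{t+1}=\bar Ax_t+\sum_iB_iv_t^i+w_t .$$

A DAC policy with memory $H$ applies the correction $(M*w)_t:=\sum_{p=1}^HM^{[p-1]}w_{t-p}$, where $w_s=0$ for $s<0$. As in [4], its parameter lies in

$$\mathcal M_i=\{M:\ \|M^{[p]}\|\le2\kappa^2(1-\gamma)^p,\ 0\le p<H\}.$$

For $Q\in\mathcal M_i$, let $(x_t^Q,u_t^Q)$ be the state and agent $i$'s input when $v^i$ is replaced by $Q*w$. The disturbances and the other agents' corrections are held fixed. The regret of agent $i$ is

$$\mathrm{Reg}_i=\sum_{t=1}^Tc_t^i(x_t,u_t^i)-\min_{Q\in\mathcal M_i}\sum_{t=1}^Tc_t^i(x_t^Q,u_t^Q). \tag{1}$$

The comparator uses the true disturbances, which no agent observes.

**Remark 1.** In (1), the other agents' baselines respond to the counterfactual state, as in the stage games of [4, Section 4]. The regret of [4, Section 2] instead freezes their entire inputs. The two definitions coincide for zero baselines, which may be used whenever $A$ is stable. Theorems 2 and 3 hold under both definitions. For nonzero baselines, we prove Theorem 1 only for (1).

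**Standing Assumptions.** All constants except $\gamma\in(0,1)$ are at least one.

**Assumption 1 (Costs).** Each $c_t^i$ is convex and differentiable. Whenever $\|x\|,\|u\|\le D$, we have $|c_t^i(x,u)|\le\beta D^2$, and both partial gradients have norm at most $GD$.

**Assumption 2 (Disturbances).** $\|w_t\|\le W$ for all $t$, and $\|x_0\|\le X_0$.

**Assumption 3 (Stabilized plant).** For all $i$ and $r\ge0$, we have $\|K_i\|\le\kappa$, $\|\bar A^r\|\le\kappa(1-\gamma)^r$, and $1/b\le\|B_i\|\le b$.

These follow from the assumptions of [4, Theorem 2] whenever every $B_i$ is nonzero. The notation $\widetilde O$ hides factors polynomial in $\log T$ and in the problem parameters $N,d,d_i,H,\kappa,1/\gamma,b,W,X_0,\beta,G$.

## 3 Individual Regret Guarantees

If all current policies are public, everyone can subtract the other agents' contributions and recover $w_t$. Our agents therefore announce each policy change through the plant. Announcements are costly, so the task becomes learning with few switches.

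**Signaling.** Set

$$\mu=\frac{2\kappa^2}{\gamma}+1,\qquad X=\kappa X_0+\frac{\kappa W}{\gamma}(1+Nb\mu),\qquad \ell=\Big\lceil\frac{\log(10\kappa)}{\gamma}\Big\rceil .$$

Let $\pi_i$ be a shortest vector with $\|B_i\pi_i\|=5X$. Positive rounds divisible by $\ell$ are *slots*. Agent $i$ sends a bit $\sigma_t^i$ in slot $t$ by adding the pulse $\sigma_t^i\pi_i$ to its input. Everyone decodes the bit as 1 if $\|x_{t+1}\|>2X$. Outside its own slots, an agent has $\sigma_t^i=0$.

Matrices are sent after rounding their entries to multiples of $\varepsilon$, which is fixed in Appendix A and satisfies $\log(1/\varepsilon)=\widetilde O(1)$. A hat on a transmitted quantity denotes its rounding.

Divide rounds $1,\dots,T$ into blocks of length $P$, numbered $1-N,\dots,L$, followed by a possibly incomplete block in which nobody sends. The slots of block $k$ belong to agent $i(k)\equiv k\pmod N$. We take $P=\widetilde O(1)$ to be a multiple of $\ell$ such that any one message below fits in a block and $\kappa(1-\gamma)^P\le\varepsilon$.

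**Losses.** For a fixed profile $M$, define

$$y_0(M)=x_0,\qquad y_{t+1}(M)=\bar Ay_t(M)+\sum_jB_j(M_j*w)_t+w_t,$$

$$F_t^i(M)=c_t^i\big(y_t(M),\,-K_iy_t(M)+(M_i*w)_t\big).$$

After the first $N$ blocks, all agents know $\hat B_j$, $\widehat{B_j\pi_j}$ and $\hat A:=A-\sum_j\widehat{B_jK_j}$. Let $M^k$ be the profile in force during block $k$. For $t$ in that block, all agents compute

$$\hat w_t=\Pi_W\Big(x_{t+1}-\hat Ax_t-\sum_j\big[\hat B_j(\hat M_j^k*\hat w)_t+\sigma_t^j\widehat{B_j\pi_j}\big]\Big), \tag{2}$$

where $\Pi_W$ projects onto the ball of radius $W$. Before block 1 the profile is zero, so those estimates can be computed retroactively.

Define $\hat y_t$ and $\hat F_t^i$ by substituting $\hat A,\hat B_j,\hat w$ above. Put $D=7\kappa^2X+\mu W+5bX$ and $\bar c=\beta D^2$. The loss of agent $i=i(k)$ at step $k$ is

$$\hat f_k(Q)=\frac12+\frac1{2NP\bar c}\sum_{t\in\text{blocks }k-N,\dots,k-1}\hat F_t^i(Q,\hat M^k_{-i}). \tag{3}$$

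**Algorithm 1 (Announced DAC policies, agent $i$).** The input is an update rule for $M_i$.

1. Set $v_0^i=0$, and $M_i^k=0$ for $k\le1$.
2. In round $t$ of block $k$, apply $v_t^i=(\hat M_i^k*\hat w)_t+\sigma_t^i\pi_i$.
3. In your block with $k\le0$, send the roundings of $B_i$, $B_iK_i$ and $B_i\pi_i$.
4. At the start of your block $k\ge1$, pass $\hat f_k$ to the update rule and receive $M_i^{k+1}\in\mathcal M_i$. If it differs from $M_i^k$, send a 1 followed by $\hat M_i^{k+1}$. Otherwise send only zeros.
5. In other agents' blocks, set $M_i^{k+1}=M_i^k$.

### 3.1 Oblivious adversaries

**Theorem 1 (Square-root regret under state-only feedback).** *Let Assumptions 1–3 hold, and let every agent run Algorithm 1 with Algorithm 2 of Section 4 as its update rule. Then $\|x_t\|\le7\kappa X$ for all $t$, with certainty. Against every oblivious adversary,*

$$\mathbb E[\mathrm{Reg}_i]\le\widetilde O(\sqrt T)\qquad\text{for all }i.$$

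**Proof overview.** Decoding is always correct, and $\hat w$ is accurate to within $\widetilde O(\varepsilon)$. Up to $\widetilde O(1)$ factors, the control regret is at most the regret on the losses (3) plus the total number of switches. Theorem 4 bounds both. See Appendices A and B.

### 3.2 Adaptive adversaries

**Theorem 2 (Regret on every sequence).** *Under Assumptions 1–3, Algorithm 1 with mini-batch gradient descent is a deterministic protocol that guarantees, on every sequence of costs and disturbances,*

$$\|x_t\|\le7\kappa X\qquad\text{and}\qquad\mathrm{Reg}_i\le\widetilde O(T^{2/3})\quad\text{for all }t,i.$$

*If also $\|(A-B_iK_i)^r\|\le\kappa(1-\gamma)^r$ for all $i,r$, a variant gives the same bounds for the frozen-input regret of [4].*

### 3.3 Regret lower bounds

**Theorem 3 (The exponent $2/3$ is optimal).** *There is a fixed plant with $N=2$, $d=3$, scalar inputs, $A=0$ and zero baselines for which the following holds. For every $T\ge27$, $H\ge1$ and every protocol, some adaptive adversary satisfying Assumptions 1–3 with absolute constants forces*

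$$\max_i\mathbb E[\mathrm{Reg}_i]\ge T^{2/3}/16 .$$

*If the protocol is deterministic, the adversary can be taken oblivious. The bound holds even if the agents know the whole plant.*

**Proof idea.** For about $T^{1/3}$ rounds at a time, the adversary pushes each agent in a private random direction. It hides small responses in the disturbance, so that neither agent learns the other's direction. Each agent's comparator can read the hidden response of the other agent. When the two directions have correlation $1/3$, the comparators' gain cancels the agents' gain from responding. A response too large to hide is penalized at once. Each window thus costs a constant, and there are about $T^{2/3}$ windows. See Appendix C.

On the same plant, the random-sign argument of [4, Theorem 4] gives an $\Omega(\sqrt T)$ bound for oblivious adversaries. Hence Theorem 1 is also optimal in $T$ up to logarithmic factors.

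## 4 Self-Play with Few Switches in Time-Varying Games

A *round-robin convex game* has $N$ players and $L\ge\max\{N,2\}$ steps. Player $i$ holds an action in a convex body $\mathcal X_i$ of dimension at most $n$. At step $k$, with current profile $a^k$, player $i=i(k)$ receives a continuous convex function $\hat f_k:\mathcal X_i\to[0,1]$. It pays $\hat f_k(a_i^k)$ and may then change its action. Let $S$ be the total number of action changes, and let

$$\mathcal R_i=\max_{x\in\mathcal X_i}\sum_{k:\,i(k)=i}\big[\hat f_k(a_i^k)-\hat f_k(x)\big].$$

The game is *oblivious* if there are measurable functions $f_k:\prod_j\mathcal X_j\to[0,1]$, fixed in advance, such that always

$$|\hat f_k(x)-f_k(x,a_{-i}^k)|\le L^{-2}\qquad\text{for all }x\in\mathcal X_i. \tag{4}$$

Even in an oblivious game, each player's losses depend on its past actions through the other players.

Our first tool replaces a convex set by a small menu that rarely changes.

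**Lemma 1 (Menus).** *Let $\mathcal X\subset\mathbb R^n$ be a convex body, and put $J=\lceil10^5(n+2)^3\log(L+1)\rceil$. A deterministic online procedure splits any sequence of at most $L$ continuous convex functions $g_k:\mathcal X\to[0,1]$ into at most $J$ consecutive epochs $I_j$. Before each epoch it fixes a list $\mathcal S_j$ of $2n+3$ points of $\mathcal X$, and*

$$\sum_j\min_{s\in\mathcal S_j}\sum_{k\in I_j}g_k(s)\le\min_{x\in\mathcal X}\sum_kg_k(x)+J+1 .$$

*If $\mathcal X=-\mathcal X$, the first entry of $\mathcal S_1$ is $0$.*

**Algorithm 2 (Random-walk leader on menus).** Each player runs the procedure of Lemma 1 on its own losses.

1. At the start of an epoch, give each menu entry score zero.
2. Hold the *leader*, which is the first entry with the lowest score.
3. On receiving $\hat f_k$, add to each entry's score its loss and an independent uniform variable on $[-1,1]$.

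**Theorem 4 (Regret and switches in self-play).** *If all players run Algorithm 2 in an oblivious round-robin convex game, then $\mathbb E[S]$ and every $\mathbb E[\mathcal R_i]$ are at most*

$$O\big((Nn^3\log L)^{3/2}\sqrt L\big).$$

**Proof overview.** A player switches often only if its opponents keep its scores near a tie. While the menus are fixed, a player's loss vector depends only on the other players' scores. Adding that vector preserves volume in the joint score space, so it cannot reduce entropy. The noise increases entropy appreciably whenever a near-tie is likely. Since entropy can grow by only $O(Nn\log L)$, near-ties are rare. See Appendix D.

## 5 Conclusion and Future Work

State-only feedback suffices for stable self-play with sublinear regret in stabilized linear dynamical games. The optimal exponent is $1/2$ for randomized agents facing an oblivious adversary, and $2/3$ if either condition is dropped.

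Several questions remain. We do not know whether Theorem 1 extends to frozen-input regret with nonzero baselines. For randomized agents, our lower bound uses an adversary who sees current inputs, and it does not cover shared secret randomness. Our upper bounds require all agents to follow the protocol. We have not optimized their running time or their dependence on $N$, which is worse than in [4].

## A Preparatory Results for the Main Proofs

The results of this appendix hold for every adversary and every update rule. In Appendices A and B, $C$ denotes a quantity polynomial in the problem parameters and independent of $T$ and $\varepsilon$. It may change between occurrences. Set $\varepsilon=1/(C_0T^2)$, where $C_0$ is such a quantity, large enough that each $C\varepsilon$ below is at most $T^{-2}$.

### A.1 Decoding and state bounds

**Lemma 2.** *Every bit is decoded correctly. All states $x_t,x_t^Q$ have norm at most $7\kappa X$, and all inputs $u_t^i,u_t^Q$ have norm at most $D$.*

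*Proof.* Whatever has been decoded, $\|\hat w_t\|\le W$ and each agent's own parameter satisfies $\sum_p\|\hat M_i^{[p]}\|\le\mu$. The part of the state due to $x_0$, the disturbances and the DAC terms therefore has norm at most $X$.

Let $t$ be a slot. Since $\kappa(1-\gamma)^\ell\le1/10$, pulses from earlier slots contribute at most $5X\sum_{r\ge1}10^{-r}\le X$ to $x_{t+1}$. Hence $\|x_{t+1}\|\le2X$ if the bit is 0, and $\|x_{t+1}\|\ge3X$ if it is 1.

In any round, all pulses together contribute at most $5\kappa X\sum_{r\ge0}10^{-r}\le6\kappa X$. The same estimates apply to $x_t^Q$. The input bounds follow from $\|\pi_i\|\le5bX$. ∎

### A.2 Accuracy of the losses

Let $f_k(M)$ be the right side of (3) with $F_t^i(M)$ in place of $\hat F_t^i(Q,\hat M_{-i}^k)$.

**Lemma 3.** *For all $t$, all feasible profiles $M$ and all $Q\in\mathcal M_i$,*

$$\|\hat w_t-w_t\|\le C\varepsilon,\qquad|\hat F_t^i(Q,\hat M_{-i})-F_t^i(Q,M_{-i})|\le C\varepsilon .$$

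*The functions $f_k$ and $\hat f_k$ take values in $[0,1]$ and satisfy (4). Each $\hat f_k$ is convex, with gradient norm at most $C$.*

*Proof.* By Lemma 2 and induction, all agents compute the same $\hat w$ and use it in their inputs. The argument of $\Pi_W$ in (2) is thus

$$w_t+(\bar A-\hat A)x_t+\sum_j\big[(B_j-\hat B_j)(\hat M_j^k*\hat w)_t+\sigma_t^j(B_j\pi_j-\widehat{B_j\pi_j})\big].$$

This is within $C\varepsilon$ of $w_t$, and projection does not increase the error.

Next, use the identity $\hat A^r=\bar A^r+\sum_{s<r}\bar A^{r-1-s}(\hat A-\bar A)\hat A^s$. Summing norms, with $\|\hat A-\bar A\|\le\gamma/(2\kappa)$, gives $\sum_r\|\hat A^r\|\le2\kappa/\gamma$.

Since $\|y_t\|\le X$, the difference $e_t=\hat y_t(Q,\hat M_{-i})-y_t(Q,M_{-i})$ satisfies $e_0=0$ and $\|e_{t+1}-\hat Ae_t\|\le C\varepsilon$. Hence $\|e_t\|\le C\varepsilon$.

All cost arguments have norm at most $D$. There the costs are $C$-Lipschitz and at most $\bar c$ in absolute value. This gives the second estimate, the ranges, and (4). Finally, the arguments of $c_t^i$ in $\hat F_t^i$ are affine in $Q$, with derivatives of norm at most $C$. ∎

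### A.3 Reduction to a round-robin game

**Lemma 4.** *Let $\mathcal R_i$ and $S$ refer to the round-robin game with action sets $\mathcal M_i$ and losses (3). Then*

$$\mathrm{Reg}_i\le2NP\bar c\,\mathcal R_i+CP(S+1).$$

*Proof.* Call a block $k\in\{2,\dots,L-N\}$ *quiet* if no switch occurs at steps $k-1,\dots,k+N$. At most $(N+2)S+2N+2$ blocks are not quiet.

Fix $Q\in\mathcal M_i$ and a round $t$ in a quiet block $k$. During blocks $k-1$ and $k$, the profile is $M^k$ and there are no pulses. Both differences

$$x_s-y_s(M^k)\qquad\text{and}\qquad x_s^Q-y_s(Q,M_{-i}^k)$$

therefore satisfy $\|e_{s+1}-\bar Ae_s\|\le C\varepsilon$ for the $P$ rounds before $t$. They start with norm at most $2D$, so at time $t$ they have norm at most $C\varepsilon$. By Lemma 3,

$$c_t^i(x_t,u_t^i)-c_t^i(x_t^Q,u_t^Q)\le\hat F_t^i(M_i^k,\hat M_{-i}^k)-\hat F_t^i(Q,\hat M_{-i}^k)+C\varepsilon .$$

Round $t$ enters exactly one loss of agent $i$, at a step $k'\in\{k+1,\dots,k+N\}$, and $M^{k'}=M^k$. The difference on the right is thus the contribution of round $t$ to

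$$2NP\bar c\sum_{k':\,i(k')=i}\big[\hat f_{k'}(M_i^{k'})-\hat f_{k'}(Q)\big].$$

Every remaining round contributes at most $2\bar c$ in absolute value to this sum and to the control regret. Summing over $t$ and maximizing over $Q$ proves the lemma. ∎

## B Proofs of Theorems 1 and 2

Lemma 2 gives the state bounds. If $T<(2N+2)P$, then $\mathrm{Reg}_i\le2\bar cT=\widetilde O(1)$. We may therefore assume $N+2\le L\le T$.

**Proof of Theorem 1.** Each $\mathcal M_i$ is a symmetric convex body of dimension $Hdd_i$, so Algorithm 2 starts at zero. Against an oblivious adversary, the functions $f_k$ are fixed in advance. The round-robin game is then oblivious by Lemma 3. Theorem 4 and Lemma 4 give the result. ∎

**Proof of Theorem 2.** Each agent groups its steps into batches of size $\lceil L^{1/3}\rceil$ and runs projected online gradient descent on the batch sums, starting at zero. There are at most $L^{2/3}+1$ batches, with gradients bounded by $CL^{1/3}$, and $\mathcal M_i$ has diameter at most $C$. The standard gradient descent bound [22] gives $\mathcal R_i\le CL^{2/3}$ on every sequence. Also $S\le N(L^{2/3}+1)$. Apply Lemma 4.

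For the frozen-input regret, put $A_i=A-B_iK_i$. Subtracting the actual recursion from the counterfactual one gives

$$x_t^Q=x_t+\sum_{r=1}^tA_i^{r-1}B_i\big[(Q*w)_{t-r}-v_{t-r}^i\big].$$

This has norm at most $C$. In the loss at step $k$, replace $\hat y_t(Q,\hat M_{-i}^k)$ by

$$\hat y_t(M_i^k,\hat M_{-i}^k)+\sum_{r=1}^tA_i^{r-1}B_i\big((Q-M_i^k)*\hat w\big)_{t-r},$$

and enlarge $D$ to cover these states and the corresponding inputs. The new expression is affine in $Q$, and it is within $C\varepsilon$ of $x_t^Q$ when $t$ lies in a quiet block. The proof of Lemma 4 and the gradient descent bound apply unchanged. ∎

## C Proof of Theorem 3

### Step 1. The instance

Label the state coordinates $0,1,2$. Let $A=0$, $K_i=0$, $x_0=0$, and $B_i=\mathbf e_i$ for $i=1,2$. Take $\kappa=2$, $\gamma=1/2$, $b=1$ and $W=6$. Throughout, $j$ denotes the agent other than $i$.

The disturbances satisfy $w_t(0)=5$ and $|w_t(1)|+|w_t(2)|\le1$, with $w_0=(5,0,0)$. Thus $x_t(0)=5$ for $t\ge1$ on every trajectory.

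As in [4], let $h(z)=z^2$ for $|z|\le1/2$ and $h(z)=|z|-1/4$ otherwise. The costs are

$$c_t^i(x,u)=h\big(x(0)-g_t^iu\big),\qquad g_t^i\in\{-1,0,1\}.$$

They satisfy Assumption 1 with $\beta=G=4$.

For $a\in[-1,1]$, the DAC policy whose only nonzero block is $Q^{[0]}=\frac a5\mathbf e_0^\top-3\mathbf e_j^\top$ is feasible. It plays $a-3w_{t-1}(j)\in[-4,4]$. We have $h(z)\ge z-1/4$ everywhere, with equality for $z\ge1/2$. Writing $\Gamma_t^i=\sum_{r\le t}g_r^i$ and optimizing over $a$ gives

$$\mathrm{Reg}_i\ge|\Gamma_T^i|+\sum_{t=1}^Tg_t^i\big(-3w_{t-1}(j)-u_t^i\big). \tag{5}$$

Let $q=\lfloor T^{1/3}\rfloor\ge3$ and $R=q^2$. Define the potential

$$\Psi_t=\sum_i\Big[\frac{(\Gamma_t^i)^2}{2R}+\sum_{r\le t}g_r^i\big(-3w_{r-1}(j)-u_r^i\big)\Big].$$

Its increment is

$$\Psi_t-\Psi_{t-1}=\sum_i\Big[g_t^ie_t^i+\frac{(g_t^i)^2}{2R}\Big],\qquad e_t^i:=\frac{\Gamma_{t-1}^i}R-3w_{t-1}(j)-u_t^i. \tag{6}$$

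### Step 2. The adversary in one window

Condition on the history before a window, and number the window's rounds $t=1,2,\dots$. The preceding disturbance is always $(5,0,0)$.

The adversary draws signs $s=(s_1,s_2)$. Each of the two equal pairs has probability $1/3$, and each unequal pair has probability $1/6$. Hence $\mathbb Es_i=0$ and $\mathbb Es_1s_2=1/3$.

For each agent $i$, consider two copies labeled $+$ and $-$. Both start from the agent's true history and observe the true states. The copy labeled $\pm$ receives costs with $g^i=\pm1$ and produces inputs $u_t^i(\pm)$. The copy labeled $s_i$ is the real agent. The adversary simulates the other with fresh randomness. Put $z_0^i=0$ and

$$\bar u_t^i=\frac{u_t^i(+)+u_t^i(-)}2,\qquad z_t^i=\frac{u_t^i(+)-u_t^i(-)}2,\qquad\alpha_t^i=\frac{\Gamma_0^i}R-\bar u_t^i .$$

Let $\tau$ be the first round in which $\|z_t\|_1>1$, or $\|\alpha_t\|_1>2$, or $t=q+1$. The adversary plays as follows.

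- For $t<\tau$, it sets $g_t^i=s_i$ and $w_t(i)=-s_iz_t^i$.
- At $t=\tau$, it sets $g_t^i=\operatorname{sign}(e_t^i)$ and $w_t=(5,0,0)$. The window ends.

The real input is $u_t^i=\bar u_t^i+s_iz_t^i$. Thus $x_{t+1}=(5,\bar u_t^1,\bar u_t^2)$ for $t<\tau$, whatever the signs. Given their past, the four copies draw their next inputs independently from distributions that do not involve $s$. By induction, the record of their inputs through round $\tau$ is independent of $s$.

### Step 3. Each window gains at least $1/3$

Condition on this record, which determines $\tau$, $z$ and $\alpha$, and average over $s$. For $t\le\tau$,

$$e_t^i=\alpha_t^i+s_i\Big(\frac{t-1}R-z_t^i\Big)+3s_jz_{t-1}^j .$$

For $t<\tau$, the expectation of (6) is therefore

$$\frac{2t-1}R-(z_t^1+z_t^2)+(z_{t-1}^1+z_{t-1}^2).$$

This telescopes, giving

$$\mathbb E_s[\Psi_{\tau-1}-\Psi_0]\ge\frac{(\tau-1)^2}R-\|z_{\tau-1}\|_1. \tag{7}$$

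Round $\tau$ adds at least $\sum_i|e_\tau^i|$. By Jensen's inequality, its expectation is at least $\|\alpha_\tau\|_1$. If $\|\alpha_\tau\|_1>2$, the total gain is at least 1, since $\|z_{\tau-1}\|_1\le1$.

For the other stopping conditions, note that the law of $s$ dominates $2/3$ times the uniform law. Hence, for all real $r_0,r_1,r_2$,

$$\mathbb E_s|r_0+s_1r_1+s_2r_2|\ge\tfrac23\max\{|r_1|,|r_2|\}\ge\tfrac13(|r_1|+|r_2|).$$

It follows that

$$\sum_i\mathbb E_s|e_\tau^i|\ge\frac{\|z_\tau\|_1}3-\frac{2(\tau-1)}{3R}+\|z_{\tau-1}\|_1 .$$

Adding (7) and using $\tau-1\le(\tau-1)^2$ yields

$$\mathbb E_s[\Psi_\tau-\Psi_0]\ge\frac13\Big[\frac{(\tau-1)^2}R+\|z_\tau\|_1\Big]\ge\frac13 .$$

The last step holds because either $\tau=q+1$ or $\|z_\tau\|_1>1$. All increments are bounded below, so we may also average over the record and the history.

### Step 4. Combining the windows

Return to global time. Each window lasts at most $q+1$ rounds, so $q^2-q$ windows fit in the horizon. The adversary runs that many, but stops early if some $|\Gamma^i|\ge R$ at the end of a window. Afterwards it uses $g^i=0$ and $w=(5,0,0)$. Let $p$ be the probability of an early stop.

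Step 3 gives $\mathbb E\Psi_T\ge(1-p)(q^2-q)/3$. We always have $|\Gamma_T^i|\le R+q+1\le3R/2$. Hence $|\Gamma_T^i|-(\Gamma_T^i)^2/(2R)$ is nonnegative, and it is at least $3R/8$ when $|\Gamma_T^i|\ge R$. By (5),

$$\mathbb E[\mathrm{Reg}_1+\mathrm{Reg}_2]\ge(1-p)\frac{q^2-q}3+p\,\frac{3q^2}8\ge\frac{q^2-q}3\ge\frac{(q+1)^2}8\ge\frac{T^{2/3}}8 .$$

If the protocol is deterministic, the signs are the only randomness. Some realization attains this bound, and its costs and disturbances can be fixed in advance. ∎

## D Proof of Theorem 4

**Outline of the proof.** We first construct the menus. We then bound the number of leader changes while all menus are fixed. Finally, we combine the two results.

### D.1 Proof of Lemma 1

We use two published facts. Let $Y$ be uniform on a convex body in $\mathbb R^r$, with mean zero and identity covariance.

- The body contains the unit ball and lies in the ball of radius $r+1$, both centered at zero [16, Theorem 4.1].
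- For a unit vector $e$, the marginal $\langle e,Y\rangle$ is log-concave with mean zero and variance one, so its density is at most one [17, Lemma 5.5].

The second fact gives $\mathbb E|\langle e,Y\rangle|\ge1/4$. Since the mean is zero,

$$\mathbb E\big(\langle e,Y\rangle-\tfrac1{16}\big)_+\ge\tfrac18-\tfrac1{16}=\tfrac1{16}. \tag{8}$$

**(i) The procedure.** Set $\rho=n+2$ and $\delta=10^{-4}\rho^{-3}$. The procedure maintains a positive continuous convex function $V$ on $\mathcal X$, initially $V\equiv1$. Define

$$\mathcal C(V)=\{(\lambda x,\lambda):\ x\in\mathcal X,\ 0\le\lambda\le1/V(x)\}\subset\mathbb R^{n+1}.$$

This is a convex body, because the perspective of a convex function is convex. Its volume is $\frac1{n+1}\int_{\mathcal X}V^{-(n+1)}$.

At the start of an epoch, choose affine coordinates $y$ in which a uniform point $Y$ of $\mathcal C(V)$ has mean zero and identity covariance. The $2n+3$ *test points* are $y=0$ and $y=\pm\mathbf e_p/16$. They are interior points of the body. Each has the form $(\lambda x,\lambda)$ with $\lambda>0$, and the menu $\mathcal S$ lists these points $x$, starting with the one for $y=0$. For symmetric $\mathcal X$ and $V\equiv1$, that first point is zero.

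Let $F$ be the cumulative loss in the current epoch. Put

$$\Delta=F-\min_{\mathcal S}F,\qquad u(\lambda x,\lambda)=\lambda\Delta(x).$$

As a function of $y$, $u$ is convex, and it is nonnegative at the test points. Call its maximum over the test points the *spread*.

The epoch ends as soon as the spread is at least $\delta$. At that step, multiply the last loss by the smallest factor in $(0,1]$ that makes the spread exactly $\delta$. With the resulting $\Delta$, replace $V$ by $V+\Delta$.

**(ii) Positivity.** Suppose the spread is at most $\delta$. Let $\zeta$ be a subgradient of $u$ at zero, and let $l(y)=u(0)+\langle\zeta,y\rangle$. Evaluating $l\le u$ at the test points gives $|\zeta_p|\le16\delta$, so $\|\zeta\|\le16\delta\sqrt\rho$. Since $\|y\|\le\rho$ on the body,

$$u\ge l\ge-16\delta\rho^{3/2}\ge-\frac1{2\rho}. \tag{9}$$

Taking $\lambda=1/V(x)$ shows that $\Delta\ge-V/(2\rho)$. Thus $V+\Delta>0$, including in an unfinished epoch.

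**(iii) A minorant with positive mean.** Suppose the spread equals $\delta$. We construct a function $\phi$ with

$$l\le\phi\le u,\qquad\mathbb E\phi(Y)\ge\delta/4,\qquad\mathbb E\phi(Y)^2\le441\rho\delta^2. \tag{10}$$

If $u(0)\ge\delta/4$, take $\phi=l$.

Otherwise, $u(y_*)=\delta$ at some nonzero test point $y_*$. The values of $u-l$ at $\pm y_*$ sum to at least $\delta-2u(0)\ge\delta/2$. So $(u-l)(y_1)\ge\delta/4$ at one of these two points, which we call $y_1$.

Let $\zeta'$ be a subgradient of $u-l$ at $y_1$. Since $(u-l)(0)=0$ and $\|y_1\|=1/16$, we have $\|\zeta'\|\ge4\delta$. With $e=\zeta'/\|\zeta'\|$,

$$(u-l)(y)\ge\max\{0,\langle\zeta',y-y_1\rangle\}\ge4\delta\big(\langle e,y\rangle-\tfrac1{16}\big)_+ .$$

Let $\phi$ be $l$ plus the last expression. Its mean is at least $\delta/4$ by (8). In both cases its $L^2$ norm is at most $\delta+16\delta\sqrt\rho+4\delta\le21\delta\sqrt\rho$. This proves (10).

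**(iv) Volume decrease.** Direct integration gives

$$\int_0^{1/V}\frac{\lambda^n\,d\lambda}{(1+\lambda\Delta)^{n+2}}=\frac{(V+\Delta)^{-(n+1)}}{n+1}.$$

Integrating over $\mathcal X$, we obtain

$$\frac{\operatorname{vol}\mathcal C(V+\Delta)}{\operatorname{vol}\mathcal C(V)}=\mathbb E(1+u(Y))^{-\rho}\le\mathbb E(1+\phi(Y))^{-\rho}.$$

For $\rho\ge3$ and $r\ge-1/(2\rho)$, Taylor's theorem gives $(1+r)^{-\rho}\le1-\rho r+2\rho^2r^2$. By (9) and (10), each completed epoch multiplies the volume by at most

$$1-\rho\delta/4+882\rho^3\delta^2\le1-\rho\delta/8 .$$

We always have $V\le L+1$, so the volume never falls below $(L+1)^{-(n+1)}$ times its initial value. The number of completed epochs is therefore at most $8(n+1)\log(L+1)/(\rho\delta)\le J-1$.

**(v) The loss bound.** By (ii), $1+\sum_j\Delta_j(x)>0$ for every $x$, where the sum includes any unfinished epoch. Restoring the full weight of an epoch's last loss lowers $\Delta_j(x)$ by at most one. This gives the claimed inequality. ∎

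### D.2 Counting leader changes

**Lemma 5.** *Let $Z_k=(Z_k^1,\dots,Z_k^N)$ with $Z_k^i\in\mathbb R^{m_i}$ and $2\le m_i\le m$, and let $Z_0$ be deterministic. The components are updated in cyclic order by*

$$Z_k^i=Z_{k-1}^i+\Lambda_k(Z_{k-1}^{-i})+\xi_k,\qquad i=i(k).$$

*Here $\Lambda_k$ is a fixed measurable map into $[0,1]^{m_i}$, and the $\xi_k$ are independent and uniform on $[-1,1]^{m_i}$. The expected number of leader changes in at most $L$ steps is at most*

$$N+6m^{3/2}\sqrt{NL\log(2L)}.$$

*Proof.* We may assume there are exactly $L\ge N$ steps, by adding steps with $\Lambda_k=0$. Let $\nu=\sum_im_i$, and let $\mathsf h$ denote differential entropy. Write $Z_k=Y_k+\xi_k$, with $\xi_k$ embedded in component $i(k)$.

**(i) The entropy budget.** After $N$ steps, each component has received noise once. The map from $(\xi_1,\dots,\xi_N)$ to $Z_N$ is triangular and preserves volume. Hence $Z_N$ is uniform on a set of volume $2^\nu$.

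For $k>N$, the map $Z_{k-1}\mapsto Y_k$ translates one component by a function of the others. It is a volume-preserving bijection, so $\mathsf h(Y_k)=\mathsf h(Z_{k-1})$. All these variables have bounded densities and bounded supports, so their entropies are finite. Thus

$$\eta_k:=\mathsf h(Z_k)-\mathsf h(Z_{k-1})=\mathsf h(Y_k+\xi_k)-\mathsf h(Y_k)=I(Z_k;\xi_k)\ge0,$$

where $I$ is mutual information. Since $Z_L\in Z_0+[-L,2L]^\nu$,

$$\sum_{k>N}\eta_k\le\nu\log(3L)-\nu\log2\le Nm\log(2L). \tag{11}$$

**(ii) Translation stability.** Fix $k>N$. Let $r(\xi)$ be the total variation distance between the laws of $Y_k+\xi$ and $Z_k$, for a fixed vector $\xi$. Pinsker's and Jensen's inequalities give $\mathbb E\,r(\xi_k)\le\sqrt{\eta_k/2}$.

For a coordinate $p$ of the updated component and any $\xi$, the triangle inequality gives

$$d_{\rm TV}(Y_k,Y_k+\mathbf e_p)\le r(\xi)+r(\xi+\mathbf e_p).$$

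Average over $\xi$ uniform on the half of the cube where $\xi(p)\le0$. Then $\xi+\mathbf e_p$ is uniform on the other half, so

$$d_{\rm TV}(Y_k,Y_k+\mathbf e_p)\le2\,\mathbb E\,r(\xi_k)\le\sqrt{2\eta_k}. \tag{12}$$

**(iii) Near-ties.** Define the margin $\psi_p(z)=z^i(p)-\min_{p'\ne p}z^i(p')$, where $i=i(k)$. It increases by exactly one under translation by $\mathbf e_p$. By (12), for every real $a$,

$$\Pr[a-1<\psi_p(Y_k)\le a]=\Pr[\psi_p(Y_k)\le a]-\Pr[\psi_p(Y_k+\mathbf e_p)\le a]\le\sqrt{2\eta_k}.$$

If entry $p$ loses the lead at step $k$, then $\psi_p(Z_{k-1})\le0\le\psi_p(Z_k)$. This forces $\psi_p(Y_k)\in[-2,1]$. A union bound over $p$ and four unit intervals bounds the probability of a leader change by $4m\sqrt{2\eta_k}$.

Sum over $k>N$, and apply the Cauchy–Schwarz inequality and (11). The first $N$ steps contribute at most $N$ changes. ∎

### D.3 Combining the bounds

Let $m=2n+3$. Call a step *active* if the owner's leader changes or its epoch ends. Let $S'$ be the number of active steps, so that $S\le S'$.

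**Switches.** Start a new *phase* whenever any player ends an epoch. By Lemma 1, there are at most $NJ$ phases. Condition on the history at the start of a phase. The menus and the initial scores are then fixed.

From these scores, run the process of Lemma 5 for the remaining steps. Let $\Lambda_k$ list the values of $f_k$ at the owner's menu entries, with every other player at its leader. This vector does not depend on the owner's scores, as the lemma requires.

Suppose the real scores agree with this process and the phase has not ended. By (4), their next values, before any reset, are uniform on cubes whose centers differ by at most $L^{-2}$ in each coordinate. These laws have total variation distance at most $mL^{-2}$. Couple them maximally at each step. They disagree during the phase with probability at most $m/L$, which adds at most $m$ expected leader changes.

Each phase contains at most one epoch end. Therefore

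$$\mathbb E[S']\le NJ\Big(1+m+N+6m^{3/2}\sqrt{NL\log(2L)}\Big). \tag{13}$$

**Regret.** We follow [11, Lemma 1]. Fix a player $i$ and one of its epochs $I$. Let $\hat\Lambda_k$ be the vector of menu losses at step $k$. Let $p_k$ and $p_k^+$ be the leaders before and after the score update. The be-the-leader inequality gives, for every entry $p$,

$$\sum_{k\in I}(\hat\Lambda_k+\xi_k)(p_k^+)\le\sum_{k\in I}(\hat\Lambda_k+\xi_k)(p).$$

The coordinates of $\hat\Lambda_k+\xi_k$ lie in $[-1,2]$, so

$$\sum_{k\in I}\big[\hat\Lambda_k(p_k)-\hat\Lambda_k(p)\big]\le3\sum_{k\in I}\mathbf 1\{p_k\ne p_k^+\}+\sum_{k\in I}\xi_k(p)-\sum_{k\in I}\xi_k(p_k).$$

Let $\Xi$ be the largest absolute partial sum of any coordinate of this player's noise over the whole game. The middle sum is at most $2\Xi$, and Doob's $L^2$ inequality gives $\mathbb E\Xi\le2\sqrt{mL}$. The last sum, taken over all the player's steps, has mean zero because $p_k$ is determined before $\xi_k$ is drawn.

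Choose the best entry $p$ in each epoch, sum over epochs, and apply Lemma 1. This gives

$$\mathbb E[\mathcal R_i]\le3\,\mathbb E[S']+4J\sqrt{mL}+J+1 .$$

Together with (13), $J=O(n^3\log L)$ and $N\le L$, this proves Theorem 4. ∎
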